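# Every Tractable Valued CSP Is Efficiently Learnable with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study valued constraint satisfaction problems (VCSPs) under bandit feedback. In each of $T$ rounds, a player picks a feasible assignment, an adversary picks nonnegative weights for $d$ known constraints, and only the weighted total is revealed. Existing general-purpose efficient algorithms with $\tilde O(\sqrt T)$ regret must optimize for weights of both signs, which is NP-hard for many VCSPs that are easy for nonnegative weights. We prove a dichotomy for every fixed finite constraint language over a finite domain, with hard constraints allowed. Either the offline problem is NP-hard, or a polynomial-time algorithm has expected regret $O(L\sqrt{d^5T\log T})$ against every fixed assignment, where $L$ bounds the loss of one round. The constant and the degree of the running time depend on the language. Unless $\mathrm{NP}=\mathrm{RP}$, such a language is therefore efficiently learnable exactly when it is efficiently solvable. The main tool is a barycentric spanner for the vertices of the dominant of the feasible cost vectors, computed without optimizing any signed objective.

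## 1 Introduction

In *bandit linear optimization*, a player repeatedly selects a vector from an action set and observes only its inner product with an unknown loss vector. The player's *regret* is the excess of its cumulative loss over that of a fixed action. A basic computational question is whether an efficient offline algorithm yields an efficient algorithm with small regret.

Ito et al. [15] gave a positive answer when a linear optimization oracle is available. They obtained $\tilde O(\sqrt T)$ regret, where $\tilde O$ hides factors polynomial in the dimension and $\log T$. Their oracle must accept objectives of arbitrary sign, even if all actual losses are nonnegative. Many offline algorithms cannot do this. For minimum cut, one of the examples in [15], such an oracle would solve maximum cut.

With a solver for nonnegative objectives only, the known general reductions give $\tilde O(T^{2/3})$ regret [9; 12; 17]. They also take an exploration basis, or *barycentric spanner*, as an additional input. The standard construction of that basis [1] again requires signed objectives.

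We ask when offline tractability for nonnegative weights is enough, and answer the question for all finite valued constraint languages. This framework covers the minimization of sums of local cost functions drawn from a fixed finite set. Its tractable cases include:

- minimum $s$–$t$ cut;
- submodular costs on any finite lattice, and $k$-submodular and tree-submodular costs [19];
- minimum 0-extension on a fixed orientable modular graph [13].

Costs may be infinite, so finding even one feasible action can require the algorithms of Bulatov [4] and Zhuk [26].

### 1.1 Our Contribution

Let $\Gamma$ be a finite set of cost functions on a finite domain. We call $\Gamma$ *tractable* if it meets the algebraic condition recalled in Section 4.1. Unless $\mathrm P=\mathrm{NP}$, these are exactly the languages whose offline problem $\mathrm{VCSP}(\Gamma)$ is solvable in polynomial time. **All constants, and the degrees of all running times, may depend on $\Gamma$.**

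An instance has $d$ constraints. The vector $F(a)\in\mathbb R^d$ lists their costs at a feasible assignment $a$, and $R_T(a)$ is the regret against $a$. Weights lie in $[0,1]$, and $L\ge1$ bounds the absolute loss of one round.

**Theorem 1.** *Let $\Gamma$ be a finite valued constraint language over a finite domain.*

- *If $\Gamma$ is tractable, Algorithm 1 plays only feasible assignments, runs in time $\mathrm{poly}(d,T)$, and satisfies*
$$\mathbf E[R_T(a^*)]=O\big(L\sqrt{d^5T\log T}\big)\quad\text{for every fixed feasible }a^*.$$
- *Otherwise, no algorithm running in time $\mathrm{poly}(d,T)$ has expected regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$ for a constant $\varepsilon>0$, unless $\mathrm{NP}=\mathrm{RP}$.*

The exponent of $d$ in the regret is the same for every language; we do not claim that it is optimal. The exponent of $T$ cannot be improved in general, since two unary costs on one Boolean variable encode a two-armed bandit.

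**Table 1: Polynomial-time algorithms for non-stochastic bandit feedback**

| Algorithm | Requirement | Regret |
|---|---|---|
| [14; 15; 25] | Solver for weights of both signs | $\tilde O(T^{1/2})$ |
| [9; 12; 17] | Solver for nonnegative weights, and a supplied spanner | $\tilde O(T^{2/3})$ |
| [3], applied to the Lovász extension | Submodular set functions | $\tilde O(T^{1/2})$ |
| **Algorithm 1** | **Any fixed tractable language** | $\tilde O(T^{1/2})$ |

The proof rests on a structural result. Let $\mathcal D$ be the *dominant* of the feasible cost vectors, that is, their convex hull plus $\mathbb R^d_{\ge0}$. Every nonnegative objective attains its minimum at a vertex of $\mathcal D$.

**Theorem 2.** *For a feasible instance over a fixed tractable language, one can compute in polynomial time a list of $O(d)$ feasible assignments $b_i$ such that every vertex of $\mathcal D$ equals $\sum_i c_iF(b_i)$ with all $|c_i|=O(1)$. Consequently, for fixed unknown nonnegative weights, an optimal assignment can be found in polynomial time from the exact costs of at most $d$ feasible assignments chosen in advance.*

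Outside this framework, offline tractability does not imply learnability.

**Proposition 1.** *There is a family of action sets with polynomial-time membership testing and polynomial-time optimization for nonnegative weights on which no polynomial-time bandit algorithm has expected regret $\mathrm{poly}(d)\,T^{1-\varepsilon}$, unless $\mathrm{NP}=\mathrm{RP}$. This holds even for a fixed nonnegative loss vector.*

Theorem 2 is proved in two steps. We first retract the feasible set onto a subset that is closed under a near-unanimity operation and still attains every vertex of $\mathcal D$. The retraction does not depend on the weights. We then show that, on such a subset, a sum of $d$ local functions is controlled by its values at $O(d)$ computable points.

For Theorem 1, we use the continuous multiplicative weights method with cuts from [15], with a different kind of cut. Given the mean of the current distribution, we determine which assignments can be explored, and how often, while keeping the expected cost vector below that mean. Spanners of these sets give a convex inequality that holds at every vertex of $\mathcal D$. Either this inequality removes noticeable probability mass, or it certifies that the loss estimator has small variance.

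## 2 Related Work

With a signed oracle, the dependence on the dimension in [15] was improved by Ito et al. [14], and Wei [25] recently gave a perturbed-leader algorithm. Kakade et al. [17] introduced online learning with solvers restricted to a cone of objectives, and Garber [9] and Hazan et al. [12] reduced the number of solver calls. We borrow from this line of work, and from Carr and Vempala [6], the device of playing a distribution whose mean lies below a target point. Proposition 1 is an explicit counterpart of a black-box obstruction in [17].

Hazan and Kale [11] obtained $\tilde O(T^{2/3})$ regret for bandit submodular minimization. Bandit convex optimization [2; 3] improves this to $\tilde O(\sqrt T)$, because the Lovász extension equals the expected cost of a rounding. For a general tractable language, the cost of a rounding is only bounded by the relaxation, so it does not provide an unbiased evaluation.

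The offline classification is due to Kozik and Ochremiak [20] and Kolmogorov et al. [18], together with [4; 26]. Our retraction adapts an argument of Maróti [22] and an iteration from Maróti and McKenzie [23]. Dalmau et al. [7] connected near-unanimity operations with the approximability of finite-valued languages. Exact identities among local functions on solution sets are studied as ideal membership problems [5], whereas our application needs quantitative bounds. We know of no earlier classification of VCSPs under bandit feedback.

## 3 Problem Setting

Fix a finite domain $D$ and a finite set $\Gamma$ of functions $f:D^{r_f}\to\mathbb Q\cup\{\infty\}$. After scaling, their finite values lie in $[-1,1]$. Put $Q=\max_f|D|^{r_f}$.

An instance consists of $d$ constraints. Constraint $j$ applies some $f_j\in\Gamma$ to a tuple of variables, its *scope*. We assume that every variable occurs in a scope. We write $a_j$ for the restriction of an assignment $a$ to the $j$-th scope and identify $a$ with $(a_1,\dots,a_d)$. Define
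$$F(a)=(f_1(a_1),\dots,f_d(a_d)),\qquad \mathcal A=\{a: F(a)\in\mathbb R^d\}.$$

The player knows the instance and the horizon $T\ge2$. In round $t$, the player chooses $a_t\in\mathcal A$ while the adversary chooses $\ell_t\in[0,1]^d$, possibly depending on earlier rounds. The player observes $\ell_t^\top F(a_t)$. A weight of zero does not remove a hard constraint. The regret is
$$R_T(a^*)=\sum_{t=1}^T\ell_t^\top\big(F(a_t)-F(a^*)\big).$$

*Assumption 1.* The set $\mathcal A$ is nonempty, and the player knows $L\ge1$ such that $|\ell_t^\top F(a)|\le L$ for all $t$ and all $a\in\mathcal A$. The choice $L=d$ is always valid.

Let $A_j=\{a_j:a\in\mathcal A\}$. A *literal* is a pair $\lambda=(j,\alpha)$ with $\alpha\in A_j$, and $a$ *uses* it if $a_j=\alpha$. There are at most $dQ$ literals. We call $a$ *extreme* if $F(a)$ is a vertex of $\mathcal D=\mathrm{Conv}(F(\mathcal A))+\mathbb R^d_{\ge0}$. For a distribution $p$ on $\mathcal A$, write $F(p)=\mathbf E_{a\sim p}F(a)$. Vector inequalities are coordinatewise.

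## 4 Preliminaries

### 4.1 Tractable Languages

An operation $g:D^m\to D$ acts componentwise on tuples and assignments. It is *idempotent* if $g(x,\dots,x)=x$, and *cyclic* if rotating its arguments leaves it unchanged. An idempotent operation is *weak near-unanimity* (WNU) if
$$g(y,x,\dots,x)=g(x,y,x,\dots,x)=\dots=g(x,\dots,x,y).$$
It is *near-unanimity* (NU) if, in addition, $m\ge3$ and this common value is $x$.

A *fractional polymorphism* is a distribution $\omega$ on $m$-ary operations such that
$$\mathbf E_{g\sim\omega}\,f\big(g(\alpha^1,\dots,\alpha^m)\big)\le\frac1m\sum_{i=1}^m f(\alpha^i)\tag{1}$$
for every $f\in\Gamma$ and all tuples $\alpha^i$ of finite cost. Each operation in its support preserves $\mathcal A$.

We call $\Gamma$ *tractable* if some $D'\subseteq D$ has the following two properties. First, restricting the variables to $D'$ changes the optimal value of no instance. Second, the restricted language has a fractional polymorphism supported on idempotent cyclic operations of arity at least 2.

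Positive integer weights can be simulated by repeating constraints. By scaling and continuity, restriction to $D'$ therefore preserves the optimum for all nonnegative weights. For tractable $\Gamma$, we assume from now on that $D=D'$.

Let $\mathcal L$ be the set of vectors $\mu$, indexed by literals, such that each $\mu_{j,\cdot}$ is a distribution on $A_j$ and these distributions have equal marginals on each shared variable. Put $F(\mu)_j=\sum_\alpha\mu_{j,\alpha}f_j(\alpha)$.

**Theorem 3.**

**(a)** ([20]; see also [18]) *If $\Gamma$ is not tractable, then $\mathrm{VCSP}(\Gamma)$ is NP-hard.*

**(b)** ([4; 26]) *Constraint satisfaction over a fixed finite set of relations preserved by a WNU operation is solvable in polynomial time.*

**(c)** ([18]) *If $\Gamma$ is tractable, then $\mathcal D=F(\mathcal L)+\mathbb R^d_{\ge0}$.*

*Remark 1.* In [18], part (c) takes the following form. For a language with a cyclic fractional polymorphism, the basic LP relaxation is exact once each variable is restricted to the values it takes in feasible assignments. Our $\mathcal L$ lies inside that relaxation and contains every feasible assignment. Exactness extends to all nonnegative weights as above, which gives (c).

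By idempotence, (b) and (c) remain valid when variables are pinned to values. The following tasks therefore take polynomial time:

- computing the sets $A_j$, by (b);
- minimizing a nonnegative objective over $\mathcal A$, by (c) and successive pinning;
- finding, for a given $y\in\mathcal D$, a distribution $p$ on $\mathcal A$ with $F(p)\le y$, by the reduction from decomposition to optimization [10].

### 4.2 Near-Unanimity Algebras

An *NU algebra* is a finite set with an NU operation. A *congruence* is an equivalence relation preserved by that operation. Congruences form a lattice, where $\wedge$ is intersection and $\vee$ is the transitive closure of the union. By idempotence, every congruence class is a subalgebra. A *term* is a composition of the operation and projections. We use two facts.

- The congruence lattice of an NU algebra is distributive [24].
- Suppose each variable ranges over its own NU algebra, with a common fixed arity and size at most $Q$. Then a system of unary and binary constraints preserved by these operations can be solved in polynomial time [8; 16]. Different algebras reduce to a single one by taking the product of the finitely many possibilities.

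### 4.3 Sampling

Consider a convex body given by a membership oracle and by inner and outer balls, and a linear function bounded by $B$ in absolute value on it. One can sample from the density proportional to the exponential of that function, within total variation distance $\delta$ [21]. The time is polynomial in the dimension, $B$, $1/\delta$, and the logarithm of the ratio of the radii. We suppress finite-precision errors in this sampler.

## 5 Algorithm for Bandit Valued CSPs

Throughout this section, $\Gamma$ is tractable. We first select an operation that depends only on $\Gamma$.

**Lemma 1.** *There are a WNU operation $g$ of arity $m\ge3$ and a constant $c\in(0,1]$ with the following properties, where $x\circ y=g(y,x,\dots,x)$.*

1. *Some fractional polymorphism gives $g$ probability at least $c$.*
2. *In every instance, $F(a\circ b)=F(a)$ whenever $a$ is extreme and $b\in\mathcal A$.*

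*Proof.* Idempotent cyclic operations are WNU. Draw $g_1,g_2$ independently from fractional polymorphisms supported on WNU operations, and form $g_1(g_2(\cdot),\dots,g_2(\cdot))$ on disjoint blocks of arguments. The resulting distribution is again such a fractional polymorphism. Hence there are such distributions $\omega_m$ for arbitrarily large $m$.

Let $\nu_m$ be the law of the binary operation $(x,y)\mapsto g'(y,x,\dots,x)$ for $g'\sim\omega_m$. There are finitely many binary operations, so a subsequence of $\nu_m$ converges to some $\nu$. Every operation in the support of $\nu$ preserves $\mathcal A$. Taking the limit in (1) gives
$$\mathbf E_{u\sim\nu}F(u(a,b))\le F(a)\qquad(a,b\in\mathcal A).$$
If $a$ is extreme, then $F(a)$ is the unique minimizer over $\mathcal D$ of some positive objective. Thus $F(u(a,b))=F(a)$ for every $u$ in the support of $\nu$. Fix one such $u$, and choose $g$ inducing it in the support of some $\omega_m$ with $m\ge3$. ∎

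A *closed subinstance* is a set $\mathcal R=\{a\in\mathcal A:a_j\in B_j\text{ for all }j\}$, where each $B_j\subseteq A_j$ is closed under $g$. Appendix B proves the following stronger form of Theorem 2.

**Theorem 4.** *There is a constant $C\ge1$ such that, for every nonempty closed subinstance $\mathcal R$, one can compute in polynomial time a list $\mathcal B=(b_i)$ of at most $Cd$ members of $\mathcal R$, with repetitions allowed, for which*
$$\mathcal Z(\mathcal B):=\Big\{\sum_i c_iF(b_i):|c_i|\le C\Big\}$$
*contains $F(a)$ for every extreme $a\in\mathcal R$.*

Here "extreme" always refers to the dominant of the whole instance.

### 5.1 Algorithm

**Parameters.** Put
$$\Lambda=\lceil4CQc^{-Q}\rceil d^2,\qquad M=C^3d\Lambda=\Theta(d^3).$$
If $T\le4M\ln T$, playing any feasible assignment already meets the bound of Theorem 1. Otherwise, let $\rho=2^{-H}$ be the largest power of two not exceeding $\sqrt{M\ln T/T}$, and put $\eta=\rho/(LM)$. Then $1/T\le\rho\le1/2$.

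**Affordable literals.** For a literal $\lambda$ and $x\in\mathcal D$, define
$$\kappa_\lambda(x)=\max\Big\{\Pr_{a\sim p}[a\text{ uses }\lambda]:F(p)\le x\Big\}.$$
This function is concave and nondecreasing, with values in $[0,1]$. It equals the largest $r\in[0,1]$ such that $x\in r\mathcal D_\lambda+(1-r)\mathcal D$, where $\mathcal D_\lambda$ is the dominant of the instance with $\lambda$ pinned. By Theorem 3(c), it is the value of a linear program of polynomial size.

**Exploration lists.** Fix a target $y\in\mathcal D$. For $0\le h<H$, let $B_j^h$ be the closure under $g$ of
$$\{\alpha\in A_j:\kappa_{j,\alpha}(y)\ge2^{-h}\},$$
and let $\mathcal R_h$ be the corresponding closed subinstance. Put $\mathcal R_H=\mathcal A$.

Let $\mathcal B_h$ be the list given by Theorem 4 for $\mathcal R_h$, or the empty list if $\mathcal R_h$ is empty. The list $\mathcal B_H$ is computed once and does not depend on $y$. Give each entry $b_i$ of $\mathcal B_h$ the weight $\pi_i=2^{-h}/\Lambda$.

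**Lemma 2.** *One can compute in polynomial time a distribution $p'$ on $\mathcal A$ with the following property. If each list entry $b_i$ is played with probability $\pi_i$, and a draw from $p'$ is played otherwise, then the expected loss is at most $\ell_t^\top y+2L\rho$.*

**Cuts.** Summing over the entries of all lists, define
$$V=\sum_i\pi_iF(b_i)F(b_i)^\top,\qquad \varphi(x)=\sum_\lambda\frac{\kappa_\lambda(x)}{\max\{\kappa_\lambda(y),\rho\}}.$$
For $x$ in the range of $V$, write $\|x\|^2=x^\top V^+x$, where $V^+$ is the pseudoinverse. The initial body and the cut associated with $y$ are
$$\mathcal K_0=\mathcal D\cap[-1,1]^d\cap\mathcal Z(\mathcal B_H),\qquad \mathcal C(y)=\{x\in\mathcal K_0:\|x\|^2\le16M\varphi(x)\}.$$
The polytope $\mathcal K_0$ contains every vertex of $\mathcal D$ and lies in the range of $V$. Volumes are taken in its affine hull. The set $\mathcal C(y)$ is convex because $\varphi$ is concave.

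**Lemma 3.** *For every $y\in\mathcal D$, we have $\|x\|^2\le M/\rho$ on $\mathcal K_0$. Moreover, for every vertex $x^*$ of $\mathcal D$,*
$$(1-1/T)\,x^*+(1/T)\,\mathcal K_0\subseteq\mathcal C(y).$$

Lemmas 2 and 3 are proved in Appendix A.

---

**Algorithm 1** Bandit learning for a tractable valued constraint language

1. Set $\mathcal K=\mathcal K_0$ and $N=\lceil2T(2T+d\ln T)\rceil+1$. For $t=1,\dots,T$, perform Steps 2–6.
2. Let $q$ be the density on $\mathcal K$ proportional to $\exp(-\eta\sum_{s<t}\hat\ell_s^\top x)$. Estimate its mean by a sample average $\hat x$, to accuracy $1/T$ in each coordinate. Set $y=\hat x+\mathbf 1/T$.
3. Construct the lists, $V$, and $\mathcal C(y)$. With fresh samples, estimate $q(\mathcal K\setminus\mathcal C(y))$ to accuracy $1/(2T)$.
4. If the estimate exceeds $1/T$ and fewer than $N$ cuts have been made in total, replace $\mathcal K$ by $\mathcal K\cap\mathcal C(y)$ and return to Step 2.
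5. Play $a_t$ as in Lemma 2 and observe its loss.
6. If $a_t$ was drawn as a list entry, set $\hat\ell_t=(\ell_t^\top F(a_t))\,V^+F(a_t)$. Otherwise, set $\hat\ell_t=0$.

---

The target $y$ always belongs to $\mathcal D$, because the samples do. We choose the sample sizes so that, with probability at least $1-1/T$, all of the at most $2(T+N)$ estimates have the stated accuracy. By Hoeffding's inequality, polynomially many samples suffice.

**Theorem 5.** *For every $a^*\in\mathcal A$, Algorithm 1 satisfies*
$$\mathbf E[R_T(a^*)]\le\frac{LMd\ln T}{\rho}+(19Qd+2)L\rho T+7d=O\big(L\sqrt{d^5T\log T}\big).$$

The proof appears in Appendix A.

### 5.2 Computational Complexity Analysis

Steps 2–4 are executed at most $T+N$ times. Each execution solves at most $dQ$ linear programs for the values $\kappa_\lambda(y)$ and invokes Theorem 4 at most $H=O(\log T)$ times.

Testing membership in $\mathcal K$ requires linear programming and the evaluation of at most $N$ stored inequalities. The polytope $\mathcal K_0$ is a projection of a rational linear system of polynomial size. We can therefore compute its affine hull and a relative inner ball of radius $2^{-\mathrm{poly}(d)}$ [10]. Applied to any one vertex of $\mathcal D$, Lemma 3 then gives an inner ball for every $\mathcal K$. By (4) below, the exponent defining $q$ is at most $T$ in absolute value.

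Thus the sampler of Section 4.3 applies, and the total time is $\mathrm{poly}(d,T)$. Together with Theorem 5, this proves the first part of Theorem 1. Appendix C proves the second part.

## A Regret Analysis of Algorithm 1

We first show that closing a set of literals under $g$ costs only a constant factor.

**Lemma 4.** *For $h<H$, every $\alpha\in B_j^h$ satisfies $\kappa_{j,\alpha}(y)\ge c^Q2^{-h}$.*

*Proof.* Suppose $\kappa_{j,\alpha^i}(y)\ge r$ for $i=1,\dots,m$. There are distributions $ru^i+(1-r)v^i$ with mean cost vector at most $y$, where $u^i$ is supported on assignments using $(j,\alpha^i)$.

Draw $a^i\sim u^i$ and, independently, draw $g'$ from the fractional polymorphism in Lemma 1. Let $u$ be the law of $g'(a^1,\dots,a^m)$. By (1), $F(u)\le\frac1m\sum_iF(u^i)$. Hence
$$ru+\frac{1-r}{m}\sum_i v^i$$
also has mean cost vector at most $y$. It uses the literal $(j,g(\alpha^1,\dots,\alpha^m))$ with probability at least $cr$. Since $|A_j|\le Q$, the closure is complete after at most $Q$ rounds of applying $g$. ∎

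*Proof of Lemma 2.* The list entries have total weight at most $2Cd/\Lambda\le1/2$. Let $I$ index the entries with $h<H$, and put $\sigma=\sum_{i\in I}\pi_i$. By Lemma 4, the entries in $I$ that use a literal $\lambda$ have total weight at most
$$\sum_{h:\ 2^{-h}\le c^{-Q}\kappa_\lambda(y)}\frac{Cd\,2^{-h}}{\Lambda}\le\frac{2Cd\,\kappa_\lambda(y)}{c^Q\Lambda}\le\frac{\kappa_\lambda(y)}{dQ}.$$

For each literal, choose a distribution attaining $\kappa_\lambda(y)$. Let $\mu\in\mathcal L$ be the marginal vector of the uniform mixture of these distributions. Then $F(\mu)\le y$ and $\mu_\lambda\ge\kappa_\lambda(y)/(dQ)$.

Let $\chi(b)\in\mathcal L$ be the indicator vector of the literals used by $b$. The vector
$$\frac{\mu-\sum_{i\in I}\pi_i\chi(b_i)}{1-\sigma}$$
is nonnegative and satisfies the equations defining $\mathcal L$, so it belongs to $\mathcal L$. Theorem 3(c) now gives
$$y':=\frac{y-\sum_{i\in I}\pi_iF(b_i)}{1-\sigma}\in\mathcal D.$$

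Compute $p'$ with $F(p')\le y'$. Mixing the entries in $I$ with $(1-\sigma)p'$ gives mean cost vector at most $y$. Since $\ell_t\ge0$, its expected loss is at most $\ell_t^\top y$. The entries of $\mathcal B_H$ have total weight at most $\rho$. Transferring this weight to them from $p'$ adds at most $2L\rho$. ∎

*Proof of Lemma 3.* For $x\in\mathcal Z(\mathcal B_h)$ and $z\in\mathbb R^d$, the Cauchy–Schwarz inequality gives
$$(z^\top x)^2\le C^3d\sum_{b\in\mathcal B_h}(z^\top F(b))^2\le M2^h\,z^\top Vz.$$
Therefore
$$\|x\|^2\le M2^h\qquad(x\in\mathcal Z(\mathcal B_h)).\tag{2}$$
The case $h=H$ is the first claim.

Write $x^*=F(a)$ and put $\kappa=\min_j\kappa_{j,a_j}(y)$. Let $h\ge0$ be the least integer with $2^{-h}\le\max\{\kappa,\rho\}$. Then $h\le H$ and $a\in\mathcal R_h$. Each literal used by $a$ has $\kappa_\lambda(x^*)=1$, so
$$\varphi(x^*)\ge\frac1{\max\{\kappa,\rho\}}\ge\max\{1,2^{h-1}\}.$$
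By Theorem 4 and (2), $\|x^*\|^2\le2M\varphi(x^*)$.

For $u\in\mathcal K_0$, we also have $\|u/T\|^2\le M/(\rho T^2)\le2M\varphi(x^*)$. Hence $x=(1-1/T)x^*+u/T$ satisfies $\|x\|^2\le8M\varphi(x^*)$. Since $\varphi$ is concave and nonnegative, $\varphi(x)\ge\varphi(x^*)/2$. Thus $x\in\mathcal C(y)$. ∎

*Proof of Theorem 5.* Let $\mathcal K_t$, $q_t$ and $y_t$ be the objects in use at Step 5 of round $t$, and let $\bar x_t$ be the mean of $q_t$. Norms refer to the matrix $V$ at that step. Let $\mathbf E_t$ denote expectation over the draw in Step 5, conditioned on $\ell_t$ and everything earlier.

**The estimator.** For $x\in\mathcal K_0$, which lies in the range of $V$,
$$\mathbf E_t[\hat\ell_t^\top x]=\ell_t^\top VV^+x=\ell_t^\top x,\qquad \mathbf E_t[(\hat\ell_t^\top x)^2]\le L^2\|x\|^2.\tag{3}$$
Every list entry satisfies $\|F(b_i)\|^2\le1/\pi_i\le M/\rho$. Together with Lemma 3, this gives
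$$\eta|\hat\ell_t^\top x|\le\eta LM/\rho=1.\tag{4}$$
These statements hold whether or not the sampling estimates are accurate.

**The number of cuts.** Let $\mathcal E$ be the event that all estimates are accurate. Consider the normalizing integral of the current density. A loss update multiplies it by at most $e$. On $\mathcal E$, a cut multiplies it by at most $1-1/(2T)$. By Lemma 3 and (4), it is always at least $e^{-T}T^{-d}\,\mathrm{Vol}(\mathcal K_0)$. Thus, on $\mathcal E$, there are at most $2T(2T+d\ln T)<N$ cuts. Consequently,
$$q_t(\mathcal K_t\setminus\mathcal C(y_t))\le\frac3{2T}\quad\text{for all }t.$$

**The variance.** On $\mathcal E$, we have $\bar x_t\le y_t\le\bar x_t+2\cdot\mathbf 1/T$. Concavity and monotonicity give
$$\mathbf E_{x\sim q_t}\kappa_\lambda(x)\le\kappa_\lambda(\bar x_t)\le\kappa_\lambda(y_t).$$
Hence $\mathbf E_{x\sim q_t}\varphi(x)\le dQ$, and
$$\mathbf E_{x\sim q_t}\|x\|^2\le16MdQ+\frac{3M}{2T\rho}\le18MdQ.$$
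Outside $\mathcal E$, we use $\|x\|^2\le MT$ and $\ell_t^\top(y_t-\bar x_t)\le3d$. Since $\Pr[\mathcal E^c]\le1/T$,
$$\mathbf E\,\mathbf E_{x\sim q_t}\|x\|^2\le19MdQ,\qquad \mathbf E[\ell_t^\top(y_t-\bar x_t)]\le5d/T.\tag{5}$$

**The potential.** Choose a vertex $x^*$ of $\mathcal D$ minimizing the deterministic nonnegative objective $\mathbf E\sum_t\ell_t$. It suffices to bound the regret against $x^*$. Let $x^\circ$ be the centroid of $\mathcal K^*=(1-1/T)x^*+\mathcal K_0/T$, and put
$$Z=\frac1{\mathrm{Vol}(\mathcal K_0)}\int_{\mathcal K_T}\exp\Big(-\eta\sum_{t=1}^T\hat\ell_t^\top x\Big)\,dx.$$
Cuts only decrease the integral. By (4) and the inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\ln Z\le\sum_t\Big(-\eta\hat\ell_t^\top\bar x_t+\eta^2\,\mathbf E_{x\sim q_t}(\hat\ell_t^\top x)^2\Big).$$
Lemma 3 gives $\mathcal K^*\subseteq\mathcal K_T$, so Jensen's inequality yields
$$\ln Z\ge-d\ln T-\eta\sum_t\hat\ell_t^\top x^\circ.$$
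Take expectations and use (3), (5), and $\ell_t^\top(x^\circ-x^*)\le2d/T$. This gives
$$\mathbf E\sum_t\ell_t^\top(\bar x_t-x^*)\le\frac{d\ln T}{\eta}+19\eta L^2MdQT+2d.$$
By Lemma 2 and (5), the player's expected total loss exceeds $\mathbf E\sum_t\ell_t^\top\bar x_t$ by at most $2L\rho T+5d$. Substituting $\eta=\rho/(LM)$ completes the proof. ∎

## B Construction of the Spanner

### B.1 Retraction to a Near-Unanimity Algebra

A map on assignments is *coordinatewise* if the $j$-th coordinate of its value depends only on the $j$-th coordinates of its arguments. We use the fact that, for any self-map $h$ of a set of size at most $Q$, the iterate $h^{Q!}$ fixes its image pointwise. Put $k=m^{Q!}$.

**Lemma 5.** *For every nonempty closed subinstance $\mathcal R$, one can compute in polynomial time a description of a nonempty set $R\subseteq\mathcal R$ such that:*

1. *$R$ is closed under a coordinatewise $k$-ary NU operation, which may differ between coordinates;*
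2. *$R$ is the solution set of its projections onto at most two coordinates;*
3. *for every extreme $a\in\mathcal R$, some $a'\in R$ has $F(a')=F(a)$.*

*The description consists of these operations and projections.*

*Proof.* We maintain a coordinatewise map $e:\mathcal R\to\mathcal R$ that fixes its image pointwise and satisfies
$$F(e(a))=F(a)\quad\text{for every extreme }a\in\mathcal R.\tag{6}$$
Initially $e$ is the identity. Put $R=e(\mathcal R)$. Theorem 3(b) computes the unary and binary projections of $\mathcal R$, with witnessing assignments. Applying $e$ gives those of $R$.

The operation $g_1=e(g(\cdot))$ preserves $R$ and is WNU on each of its coordinates. Define $g_{s+1}=g_1(g_s,\dots,g_s)$ on disjoint blocks of arguments. Each $g_s$ is WNU. Moreover, $g_s(y,x,\dots,x)$ is obtained from $y$ by applying the map $u\mapsto e(x\circ u)$ exactly $s$ times. Writing $x*y=g_{Q!}(y,x,\dots,x)$, we therefore have
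$$x*(x*y)=x*y.$$

If $x*y=x$ holds on every coordinate of $R$, then $g_{Q!}$ is NU and we stop. Otherwise, some coordinate $j$ has values $\alpha,\beta$ with $\gamma:=\alpha*\beta\ne\alpha$. Then
$$\alpha*\gamma=\gamma=\gamma*\gamma.$$
Choose $b\in R$ with $b_j=\gamma$. The coordinatewise map $h(x)=x*b$ sends $R$ into itself and is not injective on coordinate $j$.

For every $a\in R$, we have $h(a)=e(a\circ b')$ for some $b'\in R$. If $a$ is extreme, Lemma 1 and (6) give $F(h(a))=F(a)$. Thus we may replace $e$ by $h^{Q!}(e(\cdot))$. The new map fixes its image pointwise, satisfies (6), and has a smaller image on coordinate $j$. No coordinate image grows, so the process stops after at most $dQ$ replacements.

Properties 1 and 3 follow. For property 2, consider a tuple satisfying all unary and binary projections of $R$. Its entries agree on shared variables and lie in the sets $B_j$, so it belongs to $\mathcal R$. It is also fixed by $e$, so it belongs to $R$. ∎

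### B.2 Lifting Signed Measures

A signed measure on a finite set is *balanced* for an equivalence relation if every class has total mass zero. We write $p_*\sigma$ for the image of a signed measure $\sigma$ under a map $p$. The next lemma lets us isolate one term of a sum of local functions.

**Lemma 6.** *Let $\psi:R\to A$ be a surjective homomorphism of NU algebras, with $|A|\le Q$. Let $\Theta_1,\dots,\Theta_s$ be congruences of $R$, and let $\gamma_i$ be the transitive closure of $\psi(\Theta_i)$. If a signed measure $\sigma$ on $A$ is balanced for every $\gamma_i$, then there is a signed measure $\tilde\sigma$ on $R$, balanced for every $\Theta_i$, such that*
$$\psi_*\tilde\sigma=\sigma,\qquad\|\tilde\sigma\|_1\le(2Q^Q)^s\|\sigma\|_1.$$

*Proof.* We use induction on $s$. For $s=0$, choose one preimage of each element.

Let $s\ge1$. Each $\gamma_i$ is a congruence of $A$. The restriction of $\sigma$ to a class of $\gamma_1\vee\dots\vee\gamma_s$ is still balanced for every $\gamma_i$. By treating these restrictions separately, we may assume that $\sigma$ is supported on one class $B$. This class is a subalgebra.

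Let $P\subseteq B^B$ be the subalgebra generated by the identity map and the constant maps. Its elements have the form $x\mapsto u(x,c_1,\dots,c_r)$, with $u$ a term and $c_1,\dots,c_r\in B$. Join two maps by an edge of *type $i$* if they can be written as
$$u(\cdot,c_1,c_2,\dots,c_r)\quad\text{and}\quad u(\cdot,c_1',c_2,\dots,c_r),\qquad(c_1,c_1')\in\psi(\Theta_i)\cap B^2.$$

We claim that this graph is connected. Its connectivity relation $\equiv$ is a congruence of $P$, since the arguments of the operation can be moved along edges one at a time. All constant maps are equivalent, by the choice of $B$.

For $x\in B$, let $\epsilon_x$ be the congruence of agreement at $x$. Every map agrees at $x$ with a constant map, so $(\equiv)\vee\epsilon_x$ is the full relation. The meet of all $\epsilon_x$ is equality. By distributivity,
$$(\equiv)\;=\;(\equiv)\vee\bigwedge_{x}\epsilon_x\;=\;\bigwedge_x\big((\equiv)\vee\epsilon_x\big)$$
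is the full relation. This proves the claim.

Take a path from the identity to a constant map. It can be chosen with at most $|P|\le Q^Q$ edges. Consider an edge $(p,p')$ of type $i$ on this path. Lift $(c_1,c_1')$ to a pair in $\Theta_i$, and choose a common preimage for each remaining constant. The same term then defines maps $\tilde p,\tilde p':R\to R$. They preserve every congruence, and $(\tilde p(x),\tilde p'(x))\in\Theta_i$ for all $x$.

By induction, $\sigma$ has a lift $\tau_i$ balanced for all $\Theta_l$ with $l\ne i$. Consider
$$\tilde p_*\tau_i-\tilde p'_*\tau_i.$$
It is balanced for each such $\Theta_l$, because the preimage of a class under either map is a union of classes. It is balanced for $\Theta_i$, because the two maps agree modulo $\Theta_i$. Its image under $\psi$ is $p_*\sigma-p'_*\sigma$.

Let $\tilde\sigma$ be the sum of these measures along the path. The images telescope to $\sigma$, since a constant map sends $\sigma$ to zero. Each edge contributes norm at most $2(2Q^Q)^{s-1}\|\sigma\|_1$, which gives the stated bound. ∎

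### B.3 Spanners for Near-Unanimity Algebras

**Lemma 7.** *For $R$ as in Lemma 5, one can compute in polynomial time a list $(b_i)$ of $O(d)$ members of $R$ such that every function $z(a)=\sum_{j=1}^dz_j(a_j)$ satisfies*
$$\max_{a\in R}|z(a)|\le O(1)\sum_i|z(b_i)|.$$

*Proof.* Let $\mathcal Q$ be the set of congruences of $R$ that contain the kernel of some coordinate projection. Then $|\mathcal Q|\le dQ^Q$. Each $\theta\in\mathcal Q$ has at most $Q$ classes. At most $Q^Q$ congruences contain $\theta$, and all of them belong to $\mathcal Q$. Comparisons and joins in $\mathcal Q$ can be computed from the unary and binary projections of $R$.

**The list.** Fix $\theta\in\mathcal Q$. For each congruence $\gamma\supsetneq\theta$, put
$$\Theta_\gamma=\bigwedge\{\theta'\in\mathcal Q:\theta'\vee\theta=\gamma\}.$$
The family is nonempty because it contains $\gamma$. Distributivity gives
$$\Theta_\gamma\vee\theta=\gamma.\tag{7}$$
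Every $\theta'\in\mathcal Q$ with $\theta'\not\subseteq\theta$ contains some $\Theta_\gamma$, namely the one with $\gamma=\theta'\vee\theta$.

Choose a representative of each $\theta$-class. In addition, for every $\gamma$ and every ordered pair of $\theta$-classes, choose $(a,b)\in\Theta_\gamma$ with $a$ and $b$ in those classes, if such a pair exists. Finding it means solving unary and binary constraints on two copies of $R$. All these constraints are preserved by the NU operations, so this takes polynomial time by Section 4.2.

Let $R_\theta$ be the subalgebra generated by the $O(1)$ chosen elements. Give each coordinate a type, consisting of its algebra together with the values of these generators, up to isomorphism. There are $O(1)$ types, and coordinates of the same type determine each other on $R_\theta$. Hence $|R_\theta|=O(1)$, and $R_\theta$ can be enumerated. Our list is the concatenation of the sets $R_\theta$ over $\theta\in\mathcal Q$.

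**The bound.** Call a function on $R/\theta$ *pure* if it sums to zero on each class of every congruence of $R/\theta$ other than equality. The pure functions are the orthogonal complement of the span of the functions that factor through proper quotients. By induction on quotient size, we can write
$$z=\sum_{\theta\in\mathcal Q}z_\theta,$$
where $z_\theta$ is a pure function on $R/\theta$. Norms of $z_\theta$ are taken on this quotient, with counting measure.

Fix $\theta$ and regard $z_\theta$ as a signed measure. Apply Lemma 6 to the quotient map $R_\theta\to R/\theta$ and the restrictions of the congruences $\Theta_\gamma$. By (7) and our choice of pairs, their images have transitive closures $\gamma/\theta$. Purity says that $z_\theta$ is balanced for each of these.

We obtain a lift $\tilde\sigma$ supported on $R_\theta$, with $\|\tilde\sigma\|_1=O(\|z_\theta\|_1)$. It annihilates $z_{\theta'}$ whenever $\theta'\not\subseteq\theta$, since that function is constant on the classes of some $\Theta_\gamma$. Therefore
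$$\langle\tilde\sigma,z\rangle=\|z_\theta\|_2^2+\sum_{\theta'\in\mathcal Q:\ \theta'\subsetneq\theta}\langle\tilde\sigma,z_{\theta'}\rangle.$$
Since $\|z_\theta\|_2^2\ge\|z_\theta\|_1^2/Q$, there is a constant $C_1$ such that
$$\|z_\theta\|_1\le C_1\Big(\max_{R_\theta}|z|+\sum_{\theta'\in\mathcal Q:\ \theta'\subsetneq\theta}\|z_{\theta'}\|_1\Big).\tag{8}$$

Let $u_n$ be the sum of $\|z_\theta\|_1$ over those $\theta\in\mathcal Q$ with at least $n$ classes. A strictly finer congruence has strictly more classes, and it occurs on the right side of (8) for at most $Q^Q$ choices of $\theta$. Summing (8) gives
$$u_n\le C_1\Big(\sum_i|z(b_i)|+Q^Qu_{n+1}\Big),\qquad u_{Q+1}=0.$$
After $Q$ applications, we obtain $\max_R|z|\le u_1=O(1)\sum_i|z(b_i)|$. ∎

*Proof of Theorem 4.* Apply Lemmas 5 and 7, and take $C\ge1$ large enough for both bounds in Lemma 7. For every extreme $a\in\mathcal R$ and every $w\in\mathbb R^d$, the choice $z=w^\top F$ gives
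$$w^\top F(a)\le C\sum_i|w^\top F(b_i)|.$$
The right side is the support function of $\mathcal Z(\mathcal B)$. Hence $F(a)\in\mathcal Z(\mathcal B)$. ∎

*Proof of Theorem 2.* The first assertion is Theorem 4 with $\mathcal R=\mathcal A$. For the second, let $U$ be the span of the vectors $F(b_i)$. Evaluate at most $d$ assignments whose cost vectors form a basis of $U$. This determines the objective on $U$, which contains every vertex of $\mathcal D$. Minimize it over $\mathcal D\cap U$ by linear programming, obtaining a point $y$ of optimal value. Compute $p$ with $F(p)\le y$. Every assignment in the support of $p$ is optimal. ∎

## C Hardness Results

*Proof of the second part of Theorem 1.* By Theorem 3(a), it is NP-hard to decide whether an instance has a feasible assignment of cost at most a given bound. Run the supposed learner with $\ell_t=\mathbf 1$ and $L=d$, stopping it if it exceeds its time bound. Accept if it plays an assignment meeting the cost bound. This procedure never accepts incorrectly.

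On a feasible instance, all finite costs are multiples of $1/B$ for a constant $B$. The expected number of suboptimal rounds is therefore at most $B\cdot\mathrm{poly}(d)\,T^{1-\varepsilon}$. For a suitable $T=\mathrm{poly}(d)$, this is at most $T/2$. An optimal assignment is then played with probability at least $1/2$, so $\mathrm{NP}=\mathrm{RP}$. ∎

*Proof of Proposition 1.* Given a CNF formula on $n$ variables, index the coordinates by $(i,b)\in[n]\times\{0,1\}$. The actions are
$$p_i=e_{i,0}+e_{i,1}\quad(i\in[n]),\qquad v_s=2\sum_i e_{i,1-s_i}\quad(s\text{ a satisfying assignment}).$$
Membership is easy to test.

Let $w\ge0$. If $w^\top v_s<\min_iw^\top p_i$, then $w_{i,1-s_i}<w_{i,s_i}$ for every $i$. These inequalities determine $s$. To optimize, it therefore suffices to test one candidate assignment and compare it with the actions $p_i$.

Now simulate a learner, answering $1$ whenever it plays some $p_i$. If $s$ satisfies the formula, these answers agree with the fixed loss vector $\ell=\sum_ie_{i,s_i}$, under which $v_s$ has loss zero. With regret $\mathrm{poly}(n)\,T^{1-\varepsilon}$, the learner must play some $v_{s'}$ within polynomially many rounds, with probability at least $1/2$. That action reveals a satisfying assignment, so $\mathrm{NP}=\mathrm{RP}$. ∎
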